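# A Short Proof of the Regret Bound for Online Policy Gradient with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

We consider the online policy gradient algorithm for Markov decision processes whose rewards change over time. Ma, Zhao, Hatano, and Sugiyama (2016) showed that its regret is $O(\sqrt T)$ under a concavity assumption. In this letter, we prove their theorem by telescoping a single potential, using the mixing assumption only once. The resulting bound holds for every mixing time $\tau>0$ and implies the published inequality, constants included, for all $\tau\ge1$. A separate example shows that the published constants need correction for small $\tau$, and that our proof covers exactly those $\tau$ for which they are valid.

## 1 Introduction

In an online Markov decision process (MDP), an agent controls a known Markovian system but learns each reward function only after acting. Its regret is the amount by which its expected total reward over $T$ steps falls short of that of the best fixed policy. The online policy gradient (OPG) algorithm of Ma et al. (2016) performs gradient ascent on the stationary reward of a parametric policy. Their main theorem bounds its regret by $O(\sqrt T(F^2+N))$, where $F$ and $N$ are the diameter and dimension of the parameter set. A proof has to control two effects of the dynamics:

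- The stationary distribution depends on the parameter, which affects the size of the gradient.
- The actual state distribution lags behind the stationary one, both for the agent and for the fixed policy.

Even-Dar, Kakade, and Mansour (2009) introduced the comparison with stationary rewards, which we also use. To bound the lag at time $t$, they hold the $t$th policy fixed, compare all earlier policies with it, and evaluate a weighted geometric series. This argument recurs in Abbasi-Yadkori, Bartlett, and Szepesvári (2013) and in Kash, Reyzin, and Yu (2024). Ma et al. (2016) carry it over to continuous spaces, using three lemmas, eight auxiliary propositions, and the regret theorem of Zinkevich (2003).

The work closest to ours reduces finite online MDPs to online optimization with slowly moving occupation measures (Dick, György, & Szepesvári, 2014; Cardoso, Wang, & Xu, 2019) or with an explicit switching cost (Zhao, Li, & Zhou, 2022). To treat OPG, such a reduction must be supplemented with a sensitivity bound for the stationary distribution and a regret bound for gradient ascent. Lin et al. (2023) analyze gradient-based policy selection in contractive dynamical systems, but for a different algorithm and under additional smoothness assumptions.

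In this letter, we observe that one rearrangement of the mixing assumption, equation A.2, controls both effects. At a stationary distribution it gives the sensitivity bound, and at the actual state distribution it telescopes. The proof therefore compares only consecutive time steps. It unrolls no recursion, sums no geometric series, and quotes no regret or perturbation theorem.

The individual devices are known. The rearrangement is familiar from fixed point theory (Caristi, 1976; Palais, 2007), and the sensitivity bound it yields is classical (Seneta, 1988). Summing a one-step contraction is used to track moving optima by Mokhtari, Shahrampour, Jadbabaie, and Ribeiro (2016) and by Hadiji, Sachs, and Guzmán (2024). The gradient step is Zinkevich's calculation, written with a potential in the manner of Bansal and Gupta (2019). Our contribution is their combination into one short argument, together with the sharp constant that results.

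Sections 2 and 3 recall the problem and the algorithm. Section 4 establishes the regret bound, with its two lemmas proved in appendixes A and B. Section 5 and appendix C concern tightness and are not needed for the proof.

## 2 Online Markov Decision Process

An online MDP consists of:

- A state space $S$ and an action space $A$, each continuous or discrete.
- A known transition kernel $p(\cdot|s,a)$.
- Reward functions $r_1,r_2,\ldots$ on $S\times A$, fixed in advance.

Policies $\pi(\cdot|s;\theta)$ are indexed by a compact convex set $\Theta\subset\mathbb R^N$ of diameter $F$ in the Euclidean norm $\|\cdot\|$. For a state distribution $d$, let $\mathbb E_{d,\theta}$ denote expectation over $s\sim d$ and $a\sim\pi(\cdot|s;\theta)$, and let $dP_\theta$ be the distribution of the next state.

Write $R_{\mathcal A}(T)$ and $R_\theta(T)$ for the expectation of $\sum_{t=1}^T r_t(s_t,a_t)$ under an algorithm $\mathcal A$ and under a fixed parameter $\theta$. If $\theta^*$ maximizes $R_\theta(T)$ over $\Theta$, the regret is

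$$L_{\mathcal A}(T)=R_{\theta^*}(T)-R_{\mathcal A}(T).$$

We compare distributions in the total variation metric,

$$\Delta(d,d')=\tfrac12\|d-d'\|_1=\sup_{E}|d(E)-d'(E)|=\sup_{0\le f\le1}\bigl|\mathbb E_d[f]-\mathbb E_{d'}[f]\bigr|\le1 .$$

## 3 Online Policy Gradient Algorithm

As in Ma et al. (2016), each policy has a unique stationary distribution $d_\theta=d_\theta P_\theta$. Its expected average reward at time $t$ is

$$\rho_t(\theta)=\mathbb E_{d_\theta,\theta}[r_t].$$

The OPG algorithm starts from any $\theta_1\in\Theta$ and repeats two steps:

1. Act according to $\pi(\cdot|s_t;\theta_t)$ and receive the function $r_t$.
2. Set $\theta_{t+1}=\Pi(\theta_t+\eta_t\nabla\rho_t(\theta_t))$, where $\eta_t=1/\sqrt t$.

Here $\Pi$ is the Euclidean projection onto $\Theta$, which satisfies $\|\Pi x-\Pi y\|\le\|x-y\|$. If $\Theta$ has empty interior, we take gradients along its affine hull. This leaves the iterates unchanged, because $\Pi$ discards the orthogonal component.

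The sequence $\theta_t$ does not depend on the sampled trajectory. Hence the state distributions $d_t$ under OPG and $d_t^*$ under $\theta^*$ obey

$$d_{t+1}=d_tP_{\theta_t},\qquad d^*_{t+1}=d^*_tP_{\theta^*}.$$

## 4 Regret Analysis with Full Feedback

### 4.1 Assumptions

We work under the four assumptions of Ma et al. (2016).

**Assumption 1.** There is a mixing time $\tau>0$ such that $\Delta(dP_\theta,d'P_\theta)\le e^{-1/\tau}\Delta(d,d')$ for all distributions $d,d'$ and all $\theta\in\Theta$.

This is the condition of Even-Dar et al. (2009). The formula printed by Ma et al. has the absolute value inside both integrals. That is evidently a misprint, and in any case it implies the form above.

**Assumption 2.** There is $C_1>0$ such that $\|\pi(\cdot|s;\theta)-\pi(\cdot|s;\theta')\|_1\le C_1\|\theta-\theta'\|_1$ for all $s\in S$ and $\theta,\theta'\in\Theta$.

**Assumption 3.** Every $r_t$ takes values in $[0,1]$.

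**Assumption 4.** Every $\rho_t$ is concave and continuously differentiable on $\Theta$.

Assumption 4 follows from their condition $\nabla^2\rho_t\le0$. We use the constants

$$K=\frac1{1-e^{-1/\tau}},\qquad C_2=(1+K)C_1,\qquad \kappa=\frac{1+K+2K^2}{4},$$

where $C_2$ has the same value as in their theorem.

### 4.2 Regret Bound with Concavity

The main result is as follows.

**Theorem 1.** *Under assumptions 1 to 4, the OPG algorithm satisfies, for all $\tau>0$ and $T\ge1$,*

$$L_{\mathcal A}(T)\le\frac{F^2}{2}\sqrt T+\kappa C_1C_2N\sqrt T+2K. \tag{4.1}$$

*If $\kappa\le2\tau^2$, which holds for every $\tau\ge1$, then in particular*

$$L_{\mathcal A}(T)\le\frac{F^2}{2}\sqrt T+C_2N\sqrt T+2\tau^2C_1C_2N\sqrt T+4\tau. \tag{4.2}$$

Equation 4.2 is theorem 1 of Ma et al. (2016), and we will not need its second term. Since assumption 1 remains true when $\tau$ is increased, one may always normalize to $\tau\ge1$, as Guan, Raginsky, and Willett (2013) do. Section 5 shows that equation 4.2 can fail whenever $\kappa>2\tau^2$.

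For the proof, put $c=C_1\sqrt N/2$ and $G=(1+K)c$. We use one potential for the state distribution and one for the parameter:

$$V(d,\theta)=K\Delta(d,d_\theta),\qquad U_t=\frac{\sqrt{t-1}}{2}\bigl(\|\theta_t-\theta^*\|^2-F^2\bigr).$$

Lemmas 1 and 2, proved in appendixes A and B, describe how they change in one step.

**Lemma 1.** *For every distribution $d$ and all $\theta,\theta'\in\Theta$, we have $\|\nabla\rho_t(\theta)\|\le G$ and*

$$\bigl|\mathbb E_{d,\theta}[r_t]-\rho_t(\theta)\bigr|\le V(d,\theta)-V(dP_\theta,\theta')+K^2c\,\|\theta-\theta'\|.$$

In words, the gap between actual and stationary reward is covered by the decrease of $V$, up to a charge for changing the parameter.

**Lemma 2.** *The OPG iterates satisfy $\|\theta_{t+1}-\theta_t\|\le\eta_tG$ and*

$$\rho_t(\theta^*)-\rho_t(\theta_t)\le U_t-U_{t+1}+\eta_tG^2/2.$$

**Proof of Theorem 1.** The two lemmas give

$$
\begin{aligned}
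\mathbb E_{d_t^*,\theta^*}[r_t]-\rho_t(\theta^*)&\le V(d_t^*,\theta^*)-V(d_{t+1}^*,\theta^*),\\
\rho_t(\theta^*)-\rho_t(\theta_t)&\le U_t-U_{t+1}+\eta_tG^2/2,\\
\rho_t(\theta_t)-\mathbb E_{d_t,\theta_t}[r_t]&\le V(d_t,\theta_t)-V(d_{t+1},\theta_{t+1})+\eta_tK^2cG.
\end{aligned}
$$

The left sides add up to the regret at step $t$. Let $\Phi_t=V(d_t^*,\theta^*)+U_t+V(d_t,\theta_t)$, and note that $G^2+2K^2cG=\kappa C_1C_2N$. Summing over $t$ yields

$$L_{\mathcal A}(T)\le\Phi_1-\Phi_{T+1}+\frac{\kappa C_1C_2N}{2}\sum_{t=1}^T\eta_t. \tag{4.3}$$

Since $\Phi_1\le2K$, $\Phi_{T+1}\ge-F^2\sqrt T/2$, and $\sum_{t\le T}\eta_t\le2\sqrt T$, equation 4.1 follows.

It remains to compare constants. If $\kappa\le2\tau^2$, then $K\le2\tau$ because $\kappa\ge K^2/2$, so equation 4.1 implies equation 4.2. If $\tau\ge1$, concavity of $1-e^{-x}$ on $[0,1]$ gives $K\le\tau/(1-e^{-1})\le1.6\tau$. Hence $4\kappa\le(1+1.6+5.12)\tau^2<8\tau^2$. ∎

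### 4.3 Regret Analysis under Strong Concavity

Changing $U_t$ gives the logarithmic bound as well.

**Theorem 2.** *Suppose in addition that $\nabla^2\rho_t\le-HI_N$ for all $t$ and some $H>0$. With step size $\eta_t=1/(Ht)$,*

$$L_{\mathcal A}(T)\le\frac{\kappa C_1C_2N}{2H}(1+\log T)+2K.$$

**Proof.** Strong concavity lets us subtract $\frac H2\|\theta_t-\theta^*\|^2$ from the right side of equation B.1. Lemma 2 then holds with $U_t=\frac{H(t-1)}2\|\theta_t-\theta^*\|^2$. Apply equation 4.3 with $\Phi_1\le2K$, $\Phi_{T+1}\ge0$, and $\sum_{t\le T}\eta_t\le(1+\log T)/H$. ∎

## 5 Tightness of the Regret Bound

The coefficient $\kappa$ in equation 4.1 cannot be lowered for any value of $\tau$.

**Theorem 3.** *For all $\tau,C_1,\delta>0$, there is an online MDP satisfying assumptions 1 to 4, with $N=1$ and $F\le\delta$, on which OPG has*

$$\liminf_{T\to\infty}\frac{L_{\mathcal A}(T)}{\sqrt T}\ge\kappa C_1C_2-\delta.$$

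The proof is in appendix C. Suppose that $\kappa>2\tau^2$, as happens for instance when $\tau\le1/\sqrt2$. For $C_1>1/(\kappa-2\tau^2)$ and small $\delta$, theorem 3 contradicts equation 4.2 at large $T$. Therefore equation 4.2 holds for all problems with a given $\tau$ if and only if $\kappa\le2\tau^2$, which is the range covered by theorem 1.

One source of the discrepancy is that Zinkevich's regret bound is quadratic in the gradient bound, whereas the gradient bound enters linearly in appendix B of Ma et al. (2016). Their rate $O(\sqrt T(F^2+N))$ is unaffected: by equation 4.1, it holds for every $\tau>0$.

## 6 Conclusion

We derived the full-feedback regret bounds for OPG from one telescoping sum, with a sharp coefficient for the mixing term. We did not treat bandit feedback. In that setting the parameters depend on the sampled trajectory, so the identity $d_{t+1}=d_tP_{\theta_t}$ is unavailable and a further argument is needed.

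## Appendix A: Proof of Lemma 1

By assumption 2 and $\|\cdot\|_1\le\sqrt N\|\cdot\|$, the action distributions under $\theta$ and $\theta'$ are within $c\|\theta-\theta'\|$ in total variation at every state. Changing first the state distribution and then the policy, we obtain for every measurable $f:S\times A\to[0,1]$

$$\bigl|\mathbb E_{d,\theta}[f]-\mathbb E_{d',\theta'}[f]\bigr|\le\Delta(d,d')+c\|\theta-\theta'\|. \tag{A.1}$$

Assumption 1 with $d'=d_\theta$ rearranges to

$$\Delta(d,d_\theta)\le K\bigl[\Delta(d,d_\theta)-\Delta(dP_\theta,d_\theta)\bigr]=V(d,\theta)-V(dP_\theta,\theta). \tag{A.2}$$

First take $d=d_{\theta'}$. By the triangle inequality, the bracket is at most $\Delta(d,dP_\theta)=\Delta(dP_{\theta'},dP_\theta)$. This is at most $c\|\theta-\theta'\|$, by equation A.1 with $d'=d$ and $f(s,a)=p(E|s,a)$ for measurable $E\subseteq S$. Thus

$$\Delta(d_{\theta'},d_\theta)\le Kc\|\theta-\theta'\|. \tag{A.3}$$

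Equations A.1 and A.3 show that $\rho_t$ is $G$-Lipschitz. So $\|\nabla\rho_t\|\le G$ on the relative interior of $\Theta$, and by continuity on all of $\Theta$.

Now let $d$ be arbitrary. Equations A.1 and A.2 give

$$\bigl|\mathbb E_{d,\theta}[r_t]-\rho_t(\theta)\bigr|\le\Delta(d,d_\theta)\le V(d,\theta)-V(dP_\theta,\theta).$$

By equation A.3 and the triangle inequality, replacing $V(dP_\theta,\theta)$ with $V(dP_\theta,\theta')$ costs at most $K^2c\|\theta-\theta'\|$. ∎

## Appendix B: Proof of Lemma 2

Let $g_t=\nabla\rho_t(\theta_t)$, so that $\|g_t\|\le G$. Since $\Pi$ does not increase distances, $\|\theta_{t+1}-\theta_t\|\le\eta_tG$ and

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta_tg_t^\top(\theta^*-\theta_t)+\eta_t^2G^2.$$

By concavity,

$$\rho_t(\theta^*)-\rho_t(\theta_t)\le g_t^\top(\theta^*-\theta_t)\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\eta_t}+\frac{\eta_tG^2}{2}. \tag{B.1}$$

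The first fraction equals $\frac{\sqrt t}{2}(\|\theta_t-\theta^*\|^2-F^2)-U_{t+1}$. This is at most $U_t-U_{t+1}$ because $\|\theta_t-\theta^*\|\le F$. ∎

## Appendix C: Proof of Theorem 3

**The MDP.** Let $\alpha=e^{-1/\tau}$, $c=C_1/2$, $0<\epsilon\le(1-\alpha)/5$, and $\beta=1-5\epsilon$. Take $S=\{0,1\}$, $A=\{0,1,2\}$, and $\Theta=[-\epsilon/c,\epsilon/c]$. The next state is $1$ exactly when $a=2$. Define

$$
\begin{aligned}
\pi(2|s;\theta)&=2\epsilon+\alpha s+c\theta,\\
\pi(1|s;\theta)&=\epsilon+(\beta-\alpha)s,\\
\pi(0|s;\theta)&=1-3\epsilon-\beta s-c\theta,
\end{aligned}
$$

and let $r_t(s,a)=\frac12+\sigma_t(\mathbf 1[a\ne0]-\frac12)$, with $\sigma_t\in\{-1,0,1\}$ chosen below. All three probabilities are at least $\epsilon$, and assumptions 2 and 3 hold.

Write the probability of state $1$ as $2K\epsilon+x$. One step under $\theta$ maps $x$ to $\alpha x+c\theta$, so assumption 1 holds and the stationary value of $x$ is $Kc\theta$. The expected reward is $b_t+\sigma_t(\beta x+c\theta)$, where $b_t$ depends on neither $x$ nor $\theta$. Hence

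$$\rho_t(\theta)=b_t+\sigma_tg\theta,\qquad g=(1+\beta K)c,$$

and assumption 4 holds. We start from $x_1=0$ and $\theta_1=0$.

**The signs.** Set $\sigma_t=0$ while $\eta_tg>F/2$. After that, begin with $+1$ and keep the current sign until the next step would leave $\Theta$, at which point reverse it. The reversed step stays in $\Theta$ because its length is at most $F/2$. This defines a deterministic sequence with

$$\theta_{t+1}=\theta_t+\eta_tg\sigma_t. \tag{C.1}$$

Between reversals, the parameter crosses $\Theta$ up to one step length at each end. Since $\eta_t\to0$, the times between reversals tend to infinity, so there are $o(T)$ reversals by time $T$.

**The regret.** The fixed parameter $0$ earns $b_t$ at time $t$. In terms of the lag $z_t=Kc\theta_t-x_t$, we therefore have

$$L_{\mathcal A}(T)\ge\sum_{t=1}^T(-\sigma_tg\theta_t)+\beta\sum_{t=1}^T\sigma_tz_t. \tag{C.2}$$

Squaring equation C.1 gives

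$$-\sigma_tg\theta_t\ge\tfrac12\bigl(\sqrt{t-1}\,\theta_t^2-\sqrt t\,\theta_{t+1}^2\bigr)+\tfrac12\eta_tg^2\sigma_t^2.$$

Since $|\theta_{T+1}|\le F/2$, the first sum in equation C.2 is at least $(g^2-F^2/8)\sqrt T-O(1)$.

For the second sum, $z_1=0$ and $z_{t+1}=\alpha z_t+Kcg\,\eta_t\sigma_t$, so

$$\frac1{\sqrt T}\sum_{t=1}^T\sigma_tz_t=Kcg\sum_{k\ge1}\alpha^{k-1}\left[\frac1{\sqrt T}\sum_{j=1}^{T-k}\eta_j\sigma_j\sigma_{j+k}\right].$$

Each bracket has absolute value at most $2$. For fixed $k$, we have $\sigma_j\sigma_{j+k}=1$ for all but $m=o(T)$ indices $j\le T$, and the step sizes at those indices sum to at most $2\sqrt m$. Each bracket thus tends to $2$. By dominated convergence, the whole expression tends to $2K^2cg$. Consequently,

$$\liminf_{T\to\infty}\frac{L_{\mathcal A}(T)}{\sqrt T}\ge g^2+2\beta K^2cg-\frac{F^2}{8}.$$

As $\epsilon\to0$, we have $F\to0$, and the right side tends to $G^2+2K^2cG=\kappa C_1C_2$. ∎

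## References

Abbasi-Yadkori, Y., Bartlett, P. L., & Szepesvári, C. (2013). *Online learning in Markov decision processes with adversarially chosen transition probability distributions.* arXiv:1303.3055.

Bansal, N., & Gupta, A. (2019). Potential-function proofs for gradient methods. *Theory of Computing, 15*(4), 1–32.

Cardoso, A. R., Wang, H., & Xu, H. (2019). *Large scale Markov decision processes with changing rewards.* arXiv:1905.10649.

Caristi, J. (1976). Fixed point theorems for mappings satisfying inwardness conditions. *Transactions of the American Mathematical Society, 215*, 241–251.

Dick, T., György, A., & Szepesvári, C. (2014). Online learning in Markov decision processes with changing cost sequences. In *Proceedings of the 31st International Conference on Machine Learning* (pp. 512–520).

Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research, 34*(3), 726–736.

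Guan, P., Raginsky, M., & Willett, R. M. (2013). *Relax but stay in control: From value to algorithms for online Markov decision processes.* arXiv:1310.7300.

Hadiji, H., Sachs, S., & Guzmán, C. (2024). *Tracking solutions of time-varying variational inequalities.* arXiv:2406.14059.

Kash, I. A., Reyzin, L., & Yu, Z. (2024). Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. In *Proceedings of the 35th International Conference on Algorithmic Learning Theory*.

Lin, Y., Preiss, J. A., Anand, E., Li, Y., Yue, Y., & Wierman, A. (2023). *Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations.* arXiv:2210.12320.

Ma, Y., Zhao, T., Hatano, K., & Sugiyama, M. (2016). An online policy gradient algorithm for Markov decision processes with continuous states and actions. *Neural Computation, 28*, 563–593.

Mokhtari, A., Shahrampour, S., Jadbabaie, A., & Ribeiro, A. (2016). Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *Proceedings of the 55th IEEE Conference on Decision and Control*.

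Palais, R. S. (2007). A simple proof of the Banach contraction principle. *Journal of Fixed Point Theory and Applications, 2*, 221–223.

Seneta, E. (1988). Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability, 20*, 228–230.

Zhao, P., Li, L.-F., & Zhou, Z.-H. (2022). *Dynamic regret of online Markov decision processes.* arXiv:2208.12483.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning* (pp. 928–936).
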